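# Limits of discrete-time IDA-PBC for attitude control under gyroscopic torques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time interconnection and damping assignment passivity-based control (IDA-PBC) has been applied to attitude stabilization with a state-dependent bound on the sampling period $\delta$. Whether one bound serves a whole neighborhood of the equilibrium was left open. For a body carrying a constant wheel momentum, we prove that bounded single-rate feedback admits such a bound if and only if that momentum is zero. This holds for every inertia matrix and every smooth, $\delta$-independent Hamiltonian that is even in the angular velocity and has a nondegenerate minimum. For analytic potential shaping with bounded torque and velocity, the least worst-case energy increment per step is $\delta^5\max\Phi+O(\delta^6)$, with $\Phi$ explicit. The same obstruction affects a body without wheels that tracks a generic uniform rotation. Two torque values per period restore exact potential shaping.

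## I. Introduction

A digital attitude controller reads the state at the sampling instants and holds the torque in between. In continuous time, energy shaping [2] is simple partly because gyroscopic torques do no work, so the same law serves a body with or without a momentum wheel [3]. This paper asks how much of that survives the hold.

Multi-rate attitude controllers, including tracking with reaction wheels, were developed in [4], [5]. Mattioni, Moreschini, Monaco and Normand-Cyrot [1] proposed a single-rate design for a rigid body and a constant target. It keeps the continuous-time Hamiltonian and solves the discrete matching equation of [6] by a series in $\delta$. Their bound $T^\star$ on $\delta$ depends on the measured state, and uniformity is left open in [1, Remark 4.2].

General results on matching a storage function under sampling [7], [8] do not settle this question. Theorem 3.1 of [8] assumes that the passive output is nonzero away from the equilibrium, which fails whenever a mechanical system is at rest. The design of [9] for mechanical systems is accurate to second order. The closest obstruction we know of is that of [10], where Lie brackets limit the order to which a whole trajectory can be matched. Here three inputs are available for one scalar inequality.

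We show that the design of [1] can be made uniform, and that uniformity is lost under an arbitrarily small momentum bias or a generic rotation of the target.

- With any nonzero constant momentum bias and any small $\delta$, there are states arbitrarily close to the equilibrium at which *every* torque within a given bound raises the Hamiltonian. No fixed nondegenerate choice of potential and kinetic energy avoids this. Without bias, a uniform smooth solution exists (Theorem 4.1).
- For potential shaping we determine the unavoidable energy increment up to $O(\delta^6)$ (Theorem 4.2). When its leading coefficient is positive, the series of [1] can be given bounded terms up to order three and no further.
- That coefficient is positive for the plant and Hamiltonian of [1] when the target rotates at a generic constant rate, however slowly (Proposition 5.1).
- For potential shaping and small $\delta$, two torque values per period conserve the energy exactly on compact sets (Proposition 4.2).

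The mechanism combines two classical facts. The integral of the angular velocity around a closed attitude loop need not vanish, which is the coning effect [11]. A constant torque can therefore do work around such a loop [12]. Without gyroscopic terms, the small loops traced in one sampling period retrace themselves. With them, the loops enclose area. The constructions use a factorization in the spirit of discrete gradients [13].

Sections II and III give the models and the problem. Section IV contains the main results, Section V two applications, and Section VI the remaining questions.

*Notations.* A unit quaternion $\varepsilon\in S^3$ has vector part $\varepsilon_0$ and scalar part $\varepsilon_r$. Vectors are identified with pure quaternions, and $\circ$ is the quaternion product. For a function $V$ on $S^3$, the vector $\mathrm DV\in\mathbb R^3$ is defined by $\dot V=\omega^\top\mathrm DV$ along $\dot\varepsilon=\frac12\omega\circ\varepsilon$. For $P\succ0$ we write $|\xi|_P^2=\xi^\top P\xi$. Estimates $O(\delta^p)$ are uniform on the compact sets under consideration. A sampling interval is written $[-\tau,\tau]$ with $\tau=\delta/2$. Superscripts $\pm$ denote values at $\pm\tau$, and integrals without limits run over this interval.

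## II. Attitude equations and energy shaping in continuous time

With the sign conventions of [1], consider
$$
\dot\varepsilon=\tfrac12\,\omega\circ\varepsilon,\qquad
M\dot\omega=\omega\times\big(M\omega+h(\varepsilon)\big)-\mathrm DU(\varepsilon)+u, \tag{1}
$$
where $M=M^\top\succ0$ and $h$, $U$ are analytic. The state is $\zeta=(\varepsilon,\omega)$ and the target is $\zeta^\star=(1,0)$. Three cases are of interest.

*Rigid body.* Here $h=0$ and $U=0$, which is the model of [1].

*Gyrostat.* Here $h$ is constant and $U=0$. The body carries wheels at constant relative speed and is steered by an external torque.

*Rotating target.* Let a rigid body without wheels have attitude $q$ and rate $\omega_b$. Let the target satisfy $\dot q^\star=\frac12\Omega\circ q^\star$ with $\Omega$ constant. Put $\varepsilon=q\circ(q^\star)^{-1}$, $b=\varepsilon\circ\Omega\circ\varepsilon^{-1}$ and $\omega=\omega_b-b$, so that $\dot b=\omega\times b$. The identity
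$$M(\omega\times b)+M\omega\times b+\omega\times Mb=\operatorname{tr}(M)\,\omega\times b$$
then gives (1) with
$$
h=\big(2M-\operatorname{tr}(M)I\big)b,\qquad U=-\tfrac12b^\top Mb,\qquad \mathrm DU=Mb\times b. \tag{2}
$$

A Hamiltonian $H$ is *admissible* if it is smooth near $\zeta^\star$, is even in $\omega$, and has a minimum at $\zeta^\star$ with positive definite Hessian. This covers the usual nondegenerate targets $V(\varepsilon)+\frac12\omega^\top M_d(\varepsilon)\omega$ of IDA-PBC. *Potential shaping* refers to
$$
H=V(\varepsilon)+\tfrac12\omega^\top M\omega. \tag{3}
$$
The Hamiltonian $H_d$ of [1] is (3) with $V=1-\varepsilon_r$. The following standard fact shows that continuous time presents no obstruction.

**Proposition 2.1.** *Every admissible $H$ is conserved near $\zeta^\star$ under a smooth feedback. For (3), whatever $h$ is,*
$$
\dot H=\omega^\top\big(u-u_{\rm es}(\varepsilon)\big),\qquad u_{\rm es}=\mathrm DU-\mathrm DV. \tag{4}
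$$

*Proof.* By evenness, $\nabla_\omega H=\mathcal M\omega$, where $\mathcal M=\int_0^1\nabla_\omega^2H(\varepsilon,\ell\omega)\,d\ell$ is positive definite near $\zeta^\star$. The feedback $u=\mathrm DU-\omega\times(M\omega+h)-M\mathcal M^{-1}\mathrm D_\varepsilon H$ gives $\dot H=0$. Differentiating (3) gives (4). ∎

**Remark 2.1.** For the rigid body and $H_d$, (4) gives $u_{\rm es}=-\frac12\varepsilon_0$. The law printed in [1] is $-\frac12M^{-1}\varepsilon_0$, which conserves $1-\varepsilon_r+\frac12|M\omega|^2$. Both Hamiltonians are admissible.

## III. Sampled-data model and problem statement

Let $\zeta^+$ be the state reached from $\zeta$ in time $\delta$ under the constant torque $u$, and set
$$\Delta H(\zeta,u)=H(\zeta^+)-H(\zeta).$$
The discrete matching equation of [1], [6] reads $\zeta^+-\zeta=\delta J\bar\nabla H$. Here $J$ is skew-symmetric and the discrete gradient satisfies $\bar\nabla H^\top(\zeta^+-\zeta)=\Delta H$. The equation therefore implies $\Delta H=0$.

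Conversely, if $\Delta H=0$ and $\bar\nabla H\ne0$, it is solved by
$$J=\frac{F\bar\nabla H^\top-\bar\nabla H F^\top}{|\bar\nabla H|^2},\qquad F=\frac{\zeta^+-\zeta}{\delta}.$$
Injecting damping replaces the equality by $\Delta H\le0$. We work with these scalar conditions.

**Problem 3.1** (uniform energy shaping). Find a neighborhood $\mathcal N$ of $\zeta^\star$, a number $T^\star>0$ and a feedback $u^\delta(\zeta)$, bounded on $]0,T^\star[\,\times\,\mathcal N$, such that $\Delta H(\zeta,u^\delta(\zeta))=0$ on that set.

**Problem 3.2** (uniform dissipation). Solve the same problem with $\Delta H\le0$.

Neither problem requires the feedback to be continuous. At a *fixed* state near $\zeta^\star$ with $\omega\neq0$, the implicit function theorem solves $\Delta H=0$ for small $\delta$ and any $h$. The difficulty lies in uniformity.

## IV. Limits of digital energy shaping

### A. Main result

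We first separate the part of $\Delta H$ that is due to closed attitude loops. Define the mean velocity $v$ by requiring that $\varepsilon^+\circ\varepsilon^{-1}$ have vector part $\frac\delta2v$.

**Proposition 4.1.** *Let $H$ be as in (3) with $V$ analytic, and let $\omega$ and $u$ range over given balls. For small $\delta$, the variables $(\varepsilon,v,u)$ are analytic coordinates, and*
$$
\Delta H=L(\delta,\varepsilon,u)+\delta\,v^\top\Gamma(\delta,\varepsilon,v,u),\qquad \Gamma=u-u_{\rm es}(\varepsilon)+O(\delta), \tag{5}
$$
*where $L$ and $\Gamma$ are analytic, including at $\delta=0$. With $a=M^{-1}(u-\mathrm DU(\varepsilon))$,*
$$
L=\frac{\delta^5}{720}\,u^\top\big(a\times M^{-1}(a\times h)\big)+O(\delta^6). \tag{6}
$$
*If $h\equiv0$, then $L\equiv0$.*

*Proof.* Let $\eta(t)=\varepsilon(t)\circ\varepsilon(-\tau)^{-1}$ and $y=2\eta_0$. Then
$$\dot y=\eta_r\omega+\tfrac12\omega\times y,\qquad \eta_r=\sqrt{1-|y|^2/4},\qquad v=y(\tau)/\delta .$$
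Hence $v$ is analytic, with
$$
v=\omega+O(\delta),\qquad \partial_uv=\tfrac\delta2\big(M^{-1}+O(\delta)\big). \tag{7}
$$
So $\omega\mapsto v$ is an analytic change of variable on any given ball when $\delta$ is small.

Write $W=\Delta H/\delta$ in the new coordinates. It is analytic, and by (4) it equals $v^\top(u-u_{\rm es})$ at $\delta=0$. Thus (5) holds with
$$
L=\delta W|_{v=0},\qquad \Gamma=\int_0^1\nabla_vW(\delta,\varepsilon,\ell v,u)\,d\ell. \tag{8}
$$

Call an arc with $v=0$ a *loop*. On a loop $\varepsilon^+=\varepsilon$, so (4) gives $L=u^\top\int\omega\,dt$. Since $y(\tau)=0$,
$$
\int\omega\,dt=\int\Big(\tfrac12\,y\times\omega+(1-\eta_r)\omega\Big)dt. \tag{9}
$$
By (7), $\omega(t)=O(\delta)$ on a loop. Therefore $y=O(\delta^2)$, $1-\eta_r=O(\delta^4)$ and $y=\phi+O(\delta^4)$, where $\phi(t)=\int_{-\tau}^t\omega$. In particular, $\int\omega\,dt=O(\delta^4)$.

Put $\alpha=\dot\omega(0)$ and $\beta=\ddot\omega(0)$. Taylor's formula and this bound on the integral give
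$$
\omega=\alpha t+\frac\beta2\Big(t^2-\frac{\tau^2}3\Big)+O(\delta^3),\qquad
\phi=\frac\alpha2(t^2-\tau^2)+\frac\beta6(t^3-\tau^2t)+O(\delta^4).
$$
Substituting into (9),
$$
\int\omega\,dt=\frac{\alpha\times\beta}{2}\int\Big[\frac{(t^2-\tau^2)(t^2-\tau^2/3)}4-\frac{t^4-\tau^2t^2}6\Big]dt+O(\delta^6)=\frac{2\tau^5}{45}\,\alpha\times\beta+O(\delta^6).
$$
By (1), $\alpha=a+O(\delta)$ and $\beta=M^{-1}(a\times h)+O(\delta)$. This proves (6).

If $h\equiv0$, then $(\varepsilon(-t),-\omega(-t))$ solves (1) with the same torque. The reverse of a loop is thus a loop with the same $(\varepsilon,u)$. Since $\omega\mapsto v$ is injective, the two coincide. Hence $\omega^+=-\omega^-$ and $L=0$. ∎

Near $\zeta^\star$ we use the coordinates $\zeta=(x,\omega)$ with $x=2\varepsilon_0$, so that $\zeta^\star=0$. A gyrostat is called *prolate about $h$* if $h$ is a principal axis and the other two principal moments are equal and strictly larger.

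**Theorem 4.1.** *Let $h$ be constant, $U=0$, and $H$ admissible. Each of Problems 3.1 and 3.2 is solvable if and only if $h=0$. More precisely:*

*(i) Let $h\ne0$. There is a set $\mathcal E\subset\,]0,\infty[$, finite in every bounded interval, such that for each positive $\delta\notin\mathcal E$ there are $\xi\in\mathbb R^6$ and $c,\bar u,\rho_0>0$ with*
$$
\Delta H(\rho\xi,u)\ge c\rho^3\qquad\text{for all }0<\rho<\rho_0,\ |u|\le\bar u. \tag{10}
$$
*The bound $\bar u$ can be prescribed arbitrarily if $\delta$ is then taken small enough.*

*(ii) If in addition $H$ has the form (3), then $\mathcal E$ can be chosen finite and independent of $V$. It is empty unless the body is prolate about $h$.*

*(iii) Let $h=0$. For every finite $T^\star$, Problem 3.1 has a solution that is smooth in $(\delta,\zeta)$.*

*Proof.* Expand $H-H(0)=\frac12|\zeta|_P^2+H_3(\zeta)+O(|\zeta|^4)$. By evenness, $P=\operatorname{diag}(K,M_d)$, and the cubic form $H_3$ has only terms of degree $0$ or $2$ in $\omega$. Let $A\omega=M^{-1}(\omega\times h)$. Up to cubic terms, (1) reads
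$$
\dot x=\omega+p_1,\qquad \dot\omega=A\omega+M^{-1}(u+p_2), \tag{11}
$$
with $p_1=\frac12\omega\times x$ and $p_2=\omega\times M\omega$.

Write the sampled linearization as $\zeta^+=\mathcal A\zeta+\mathcal Bu$. The linear response from $\zeta=0$ satisfies $\omega^+-Ax^+=\delta M^{-1}u$, so $\mathcal B$ is injective. Assume $h\neq0$ in Steps 1–5.

*Step 1: covectors that constant torques do not affect.* The operator $A$ is skew for the product $\langle p,p'\rangle=p^\top Mp'$, and its kernel is $\mathbb Rh$. Fix $e_3=h/|h|_M$. There are $\nu>0$ and $\langle\cdot,\cdot\rangle$-orthonormal *frames* $(e_1,e_2,e_3)$ with
$$Ae_1=\nu e_2,\qquad Ae_2=-\nu e_1 .$$
Any unit vector orthogonal to $e_3$ can serve as $e_1$. The *quarter turn* of a frame is the frame $(e_2,-e_1,e_3)$.

Put $\theta=\nu\tau$ and $\sigma=\sin\theta/\theta$. For $r,s\in\mathbb R$ define
$$
\mu(t)=r(\cos\nu t-\sigma)e_1+r\sin(\nu t)\,e_2+st\,e_3,\qquad a=r\sigma\nu e_2+se_3 .
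$$
Then $\dot\mu=A\mu+a$ and $\int\mu\,dt=0$. Let $\lambda(t)=(-Ma,\,M\mu(t))$. Along (11), with arbitrary forcing terms $p_1(t)$ and $p_2(t)$, the derivative of $\lambda^\top\zeta$ is $\mu^\top(u+p_2)-\langle a,p_1\rangle$. For every constant $u$, therefore,
$$
(\lambda^+)^\top\zeta^+-(\lambda^-)^\top\zeta^-=\int\big(\mu^\top p_2-\langle a,p_1\rangle\big)dt. \tag{12}
$$
In particular, $(\lambda^+)^\top\mathcal B=0$ and $(\lambda^+)^\top\mathcal A=(\lambda^-)^\top$.

The operator $Z=M_d^{-1}M$ is self-adjoint and positive for $\langle\cdot,\cdot\rangle$. With $Z_{ij}=\langle e_i,Ze_j\rangle$,
$$
|\lambda^+|^2_{P^{-1}}-|\lambda^-|^2_{P^{-1}}=4r(\cos\theta-\sigma)\big(r\sin\theta\,Z_{12}+s\tau Z_{13}\big). \tag{13}
$$

*Step 2: $Z_{12}$ or $Z_{13}$ is nonzero in some frame.* Let $\mathcal E$ consist of the positive zeros of $\delta\mapsto\sin\theta\,(\cos\theta-\sigma)$. For $\delta\notin\mathcal E$ we can make (13) negative. If $Z_{13}\ne0$, choose $r=1$ and a suitable $s$. Otherwise take $r=1$ and $s=0$, and note that a quarter turn changes the sign of $Z_{12}$.

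Let $\xi=P^{-1}\lambda^-$. By (12) and the Cauchy–Schwarz inequality, every $u$ satisfies
$$
|\mathcal A\xi+\mathcal Bu|_P\ge\frac{|\lambda^-|^2_{P^{-1}}}{|\lambda^+|_{P^{-1}}}>|\lambda^-|_{P^{-1}}=|\xi|_P .
$$
Since $\mathcal B$ is injective, the quadratic part of $(\rho,u)\mapsto\Delta H(\rho\xi,u)$ is positive definite. This gives (10), even with $\rho^2$ in place of $\rho^3$.

*Step 3: $Z_{12}=Z_{13}=0$ in every frame.* Now $Z=\operatorname{diag}(z,z,z_3)$ in every frame, so $Z$ commutes with $A$. Hence
$$
\hat\omega(t)=Z\mu(t),\qquad \hat x(t)=-K^{-1}Ma+\int_{-\tau}^t\hat\omega
$$
solves the linearized equations with the torque $\hat u=MZa$. The curve $\hat x$ is closed. The endpoints $\xi^\pm$ of this solution satisfy $P\xi^\pm=\lambda^\pm$, and (13) gives $|\xi^+|_P=|\xi^-|_P$.

Start the nonlinear system at $\rho\xi^-$ with the torque $\rho\hat u+w$. Then
$$
\zeta^+=\rho\xi^++\mathcal Bw+\rho^2\chi+O(\rho^3+\rho|w|+|w|^2),
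$$
where $\chi$ is the response of (11), from zero and with $u=0$, to $p_1=\frac12\hat\omega\times\hat x$ and $p_2=\hat\omega\times M\hat\omega$. Using $(\lambda^+)^\top\mathcal B=0$, and evaluating $(\lambda^+)^\top\chi$ by (12), we obtain
$$
\Delta H=C\rho^3+\tfrac12|\mathcal Bw|_P^2+O(\rho^4+\rho^2|w|+\rho|w|^2+|w|^3).
$$
Here $C=C_1+C_2+C_3$, with
$$
C_1=H_3(\xi^+)-H_3(\xi^-),\quad C_2=\int\mu^\top(\hat\omega\times M\hat\omega)\,dt,\quad C_3=\Big\langle a,\ \tfrac12\int\hat x\times\hat\omega\,dt\Big\rangle .
$$
Completing the square gives $\Delta H\ge C\rho^3-O(\rho^4)$ for all small $\rho$ and $w$. So (10) holds whenever $C>0$. Since $C$ is a cubic form in $(r,s)$, it suffices that $C$ not vanish identically in some frame.

The term $C_3$ involves the vector area of $\hat x$, which is $\sum_{i<j}\big(\int\hat x_i\hat\omega_j\,dt\big)\,e_i\times e_j$ in frame components. Define
$$
f=\int_{-\theta}^{\theta}(\sin\ell-\sigma\ell)\sin\ell\,d\ell,\qquad g=\int_{-\theta}^{\theta}(\sin\ell-\sigma\ell)\,\ell\,d\ell .
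$$
The integrals with indices $12$, $13$ and $23$ equal $z^2r^2f/\nu^2$, $zz_3rsg/\nu^3$ and $0$. With $d=\det(e_1,e_2,e_3)$, we have $e_1\times e_2=dMe_3$ and $e_1\times e_3=-dMe_2$. Writing $m_{ij}=\langle e_i,Me_j\rangle$,
$$
C_3=\frac{dz}{\nu^3}\Big[z\nu^2\sigma f\,m_{23}\,r^3+\nu\big(zf\,m_{33}-z_3\sigma g\,m_{22}\big)r^2s-z_3g\,m_{23}\,rs^2\Big]. \tag{14}
$$

*Step 4: evaluation at the nutation period.* Let $\psi(\delta)$ be the coefficient of $r^2s$ in $C$, summed over a frame and its quarter turn. It is an entire function of $\delta$. We evaluate it at $\delta=2\pi/\nu$, where $\theta=\pi$, $\sigma=0$ and $f=\pi$.

- Here $\xi^\pm=(-sK^{-1}Me_3,\ -zre_1\pm z_3s\tau e_3)$. The terms of $H_3$ that involve $\omega$ are linear in $x$ and quadratic in $\omega$. So $C_1$ is a multiple of $rs^2$ and contributes nothing.
- Let $Q(e)=e_3^\top(e\times Me)$. Since $\mu=\hat\omega/z+(1-z_3/z)st\,e_3$, the coefficient of $r^2s$ in $C_2$ is
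$$z(z-z_3)\int t\,Q\big(\cos(\nu t)\,e_1+\sin(\nu t)\,e_2\big)\,dt.$$
Summing over the two frames replaces $Q$ by its trace on the plane of $e_1,e_2$. That trace is constant and $\int t\,dt=0$, so $C_2$ contributes nothing.
- By (14), $C_3$ contributes $2\pi dz^2m_{33}/\nu^2\ne0$.

Thus $\psi\not\equiv0$. Taking $\mathcal E$ to be its set of positive zeros proves (10).

Now prescribe any bound $\bar u_1$. For small $\delta$ we have $\delta\notin\mathcal E$. Starting from $\zeta^\star$, every torque with $|u|\le\bar u_1$ gives $\zeta^+=O(\delta)$ and $\omega^+=\delta(M^{-1}+O(\delta))u$. Hence $\Delta H(0,u)>0$ on the compact shell $\bar u\le|u|\le\bar u_1$. By continuity, (10) extends to this shell after $\rho_0$ is reduced. This proves (i), and shows that Problems 3.1 and 3.2 have no solution when $h\ne0$.

*Step 5: proof of (ii).* For (3) we have $Z=I$, and $H_3$ depends only on $x$. So $C_1=C_2=0$, and $C$ is (14) with $z=z_3=1$, whatever $V$ is. We have
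$$
f=\int_{-\theta}^\theta(\cos\ell-\sigma)^2d\ell>0,\qquad f-\sigma g=\int_{-\theta}^\theta(\sin\ell-\sigma\ell)^2d\ell>0,
$$
the first by integration by parts. Also $g=2\sin\theta-2\theta\cos\theta-\frac23\theta^2\sin\theta$, so $\sigma$ and $g$ have no common zero.

Suppose $C\equiv0$ in every frame. Then $m_{23}=0$ and $f\,m_{33}=\sigma g\,m_{22}$ in every frame. It follows that $m_{22}$ does not depend on the frame and exceeds $m_{33}$. Since $(m_{ij})$ is the matrix of $M$ in the frame, the body is prolate about $h$.

In that case, let $\mathcal E$ be the set of positive zeros of $f\,m_{33}-\sigma g\,m_{22}$. This function is entire. It tends to $+\infty$ with $\delta$, because $f\to\infty$ and $\sigma g\le3$. Hence $\mathcal E$ is finite.

*Step 6: proof of (iii).* Let $h=0$ and $\delta\in[0,T^\star]$. Near $(\zeta,u)=0$, the linear part of $v$ is $\omega+\frac\delta2M^{-1}u$. So $(x,v,u)$ are smooth coordinates on a neighborhood independent of $\delta$, and (8) again gives $\Delta H=L+\delta v^\top\Gamma$.

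The reversal argument of Proposition 4.1 shows that $\omega^+=-\omega^-$ on small loops. Since $H$ is even, $L=0$. The quadratic part of $W$ is
$$v^\top\big(Kx+\tfrac\delta2Kv+M_dM^{-1}u\big).$$
Regarded as a function of $(\zeta,u)$, $\Gamma$ therefore vanishes at the origin, and its $u$-derivative there is the invertible matrix $(M_d+\frac{\delta^2}4K)M^{-1}$. The implicit function theorem and the compactness of $[0,T^\star]$ give a smooth solution $u^\delta(\zeta)$ of $\Gamma=0$ on one neighborhood. ∎

**Remark 4.1.** By (ii), letting the potential depend on $\delta$ does not remove (10). By continuity, the states at which all torques with $|u|\le\bar u$ raise $H$ form an open set.

**Remark 4.2.** For a spherical body no torque bound is needed. Let $M=mI$, $H=H_d$ and $|h|\delta/m\notin2\pi\mathbb Z$. Then $\omega^+=e^{A\delta}\omega+m^{-1}\int_0^\delta e^{At}dt\;u$, and the matrix multiplying $u$ is invertible. For small $\rho$, every $|u|\ge\bar u$ therefore leaves more kinetic energy than $H_d(\rho\xi)$. At these states the matching equation has no solution $u\in\mathbb R^3$ at all.

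The next theorem measures the obstruction for the general model (1). For $H$ as in (3), define
$$
\Phi(\varepsilon)=\frac1{720}\,u_{\rm es}^\top\big(a\times M^{-1}(a\times h)\big),\qquad a=-M^{-1}\mathrm DV(\varepsilon). \tag{15}
$$

**Theorem 4.2.** *Let $H$ be as in (3) with $V$ analytic on $S^3$. Let $\mathcal K=\mathcal Q\times\{|\omega|\le\bar\omega\}$, where $\mathcal Q\subset S^3$ is nonempty and compact and $\bar\omega>0$. Let $\bar u>\max_{S^3}|u_{\rm es}|$. There is $T^\star>0$ such that the following hold for $0<\delta<T^\star$.*

*(i) There is an analytic feedback $u^\delta_{\rm es}(\zeta)=u_{\rm es}(\varepsilon)+\sum_{i\ge1}\delta^iu^i(\zeta)$, convergent on $\mathcal K$, for which $\Delta H=\delta^5\Phi(\varepsilon)+O(\delta^6)$ on $\mathcal K$. If $h\equiv0$, it gives $\Delta H=0$.*

*(ii) For every $\varepsilon\in\mathcal Q$ there is $\omega=O(\delta)$ such that $\Delta H\ge\delta^5\Phi(\varepsilon)-O(\delta^6)$ for all $|u|\le\bar u$.*

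*Consequently,*
$$
\max_{\zeta\in\mathcal K}\ \min_{|u|\le\bar u}\ \Delta H(\zeta,u)=\delta^5\max_{\mathcal Q}\Phi+O(\delta^6). \tag{16}
$$

*Proof.* Let $G(\delta,\zeta,u)$ be $\Gamma$ expressed in the original variables. It is analytic and equals $u-u_{\rm es}(\varepsilon)$ at $\delta=0$. By the analytic implicit function theorem and compactness, $G=0$ has a solution $u^\delta_{\rm es}(\zeta)$ with a uniform radius of convergence in $\delta$. For this feedback (5) reduces to $\Delta H=L$, and Proposition 4.1 gives (i).

For (ii), fix $\varepsilon$. Let $u_0=u_{\rm es}(\varepsilon)+O(\delta)$ solve $\Gamma(\delta,\varepsilon,0,u_0)=0$. Let $\omega=O(\delta)$ be the initial velocity of the loop with data $(\varepsilon,u_0)$. At the state $(\varepsilon,\omega)$, both $v$ and $G$ vanish for $u=u_0$. By (7), for all $|u|\le\bar u$,
$$
v=\tfrac\delta2\big(M^{-1}+O(\delta)\big)(u-u_0),\qquad G=\big(I+O(\delta)\big)(u-u_0).
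$$
Since $L/\delta^5$ is analytic, $\nabla_uL=O(\delta^5)$. So (5) gives, with constants $c_1,c_2>0$,
$$
\Delta H\ge L(\delta,\varepsilon,u_0)-c_1\delta^5|u-u_0|+c_2\delta^2|u-u_0|^2\ge L(\delta,\varepsilon,u_0)-O(\delta^8).
$$
Now (6) proves (ii). Together, (i) and (ii) give (16). ∎

### B. Computational aspects

The recursion of [1] cancels the powers of $\delta$ one at a time. Carried up to the term $u^p$, it gives $\Delta H=O(\delta^{p+2})$ at each state.

Assume $\max_{\mathcal Q}\Phi>0$. Since $\partial_u\Delta H=O(\delta)$, truncating the series of Theorem 4.2 at $p=3$ gives $\Delta H=O(\delta^5)$, which is the best possible order. If the recursion could be carried to $p=4$ with terms bounded on $\mathcal K$, Taylor's formula would give $\Delta H=O(\delta^6)$ uniformly, contradicting (16). Thus **three is the highest order attainable with bounded terms**.

One additional switch of the torque removes this barrier, with no additional measurement.

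**Proposition 4.2.** *Under the assumptions of Theorem 4.2, there are analytic functions $u=u_{\rm es}+O(\delta)$ and $w=O(\delta^3)$ of $(\delta,\zeta)$ with the following property. For all small $\delta$, applying $u-w$ on the first half of the period and $u+w$ on the second gives $\Delta H=0$ on $\mathcal K$.*

*Proof.* At $\delta=0$, neither $v$ nor $W$ depends on $w$. So (5), (8) and (9) hold with $w$ as an analytic parameter, and now
$$
L=u^\top\int\omega\,dt+w^\top\Big(\int_0^\tau\omega\,dt-\int_{-\tau}^0\omega\,dt\Big).
$$
Use $a=M^{-1}(u-\mathrm DU)$ as a variable in place of $u$. On a loop we still have $\int\omega\,dt=O(\delta^4)$, and
$$\omega(t)=\omega(0)+at+M^{-1}w|t|+O(\delta^2).$$
Hence $L=\delta^2\big(\frac14w^\top a+\delta R\big)$, with $R(\delta,\varepsilon,a,w)$ analytic.

For $(a,w)=0$ the loop is constant, so in general $\omega$ and $y$ are $O(|a|+|w|)$. By (9), $L$ and therefore $R$ are $O(|a|^2+|w|^2)$. Put $w=Na$ with $N\in\mathbb R^{3\times3}$. Taylor's formula with integral remainder gives $R=a^\top\mathcal R(\delta,\varepsilon,a,N)\,a$ with $\mathcal R$ analytic. Thus
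$$
L=\tfrac14\delta^2\,a^\top(N+4\delta\mathcal R)\,a .
$$
The implicit function theorem solves $N+4\delta\mathcal R=0$ for an analytic $N(\delta,\varepsilon,a)$, uniformly on compact sets. At $N=0$, (6) gives $\delta\mathcal R=O(\delta^3)$, so the solution is $O(\delta^3)$.

With this choice of $w$ we have $L\equiv0$. It remains to solve $\Gamma=0$ for $u$, as in Theorem 4.2. ∎

## V. Examples

*Momentum bias.* For a gyrostat with $h\ne0$, we have $u_{\rm es}=Ma$. Every $a$ equals $a_2e_2+a_3e_3$ in some frame of Step 1, and then
$$
720\,\Phi=d\nu a_2\big[m_{23}(a_2^2-a_3^2)+(m_{33}-m_{22})a_2a_3\big].
$$
This cubic vanishes in all frames only if $M$ is a multiple of $I$. If $V$ has a nondegenerate minimum at the target, $\varepsilon\mapsto a$ is a local diffeomorphism. So for every nonspherical body, $\Phi$ takes positive values in every neighborhood of the target. For a spherical body $\Phi=0$, and the obstruction of Theorem 4.1 appears at a higher order in $\delta$.

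Take $H=H_d$, $M=\operatorname{diag}(m_1,m_2,m_3)$ and $h=(0,0,h_3)$, and write $\varepsilon_0=(\varepsilon_1,\varepsilon_2,\varepsilon_3)$. Then
$$
\Phi=\frac{h_3\,\varepsilon_3}{5760\det M}\Big[\Big(\frac{m_3}{m_1}-1\Big)\varepsilon_1^2+\Big(\frac{m_3}{m_2}-1\Big)\varepsilon_2^2\Big].
$$
On $\mathcal Q=\{|\varepsilon_0|\le r_0,\ \varepsilon_r\ge0\}$ with $r_0\le1$, the constant in (16) is
$$
\frac{|h_3|\,r_0^3}{8640\sqrt3\,\det M}\ \max_{i=1,2}\Big|\frac{m_3}{m_i}-1\Big| .
$$
For the diagonal part $(1.42,\,1.73,\,2.03)$ of the inertia simulated in [1], this is about $5.8\cdot10^{-6}|h_3|r_0^3$. The increment is numerically small, but it rules out exact single-rate matching.

*Rotating target.* The obstruction also occurs for the plant of [1], with no wheel added.

**Proposition 5.1.** *Consider (1)–(2) with $\Omega\neq0$ and $H=H_d$. Assume one of the following.*

*(a) $\Omega$ is not a principal axis.*

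*(b) In principal axes $\Omega=(0,0,n)$, the body is not spherical, $m_3\ne m_1+m_2$, and $16n^4m_1m_2\ne1$.*

*Then $\Phi$ takes positive values in every neighborhood of the target, and Problems 3.1 and 3.2 have no solution.*

*Proof.* Here $a=-\frac14M^{-1}x$ is a local coordinate. Let $u^\star=M\Omega\times\Omega$ and $h^\star=(2M-\operatorname{tr}(M)I)\Omega$.

In case (a), these two vectors are nonzero and orthogonal. At $a=\rho(u^\star+h^\star)$,
$$
720\,\Phi=\rho^2\,|u^\star\times h^\star|^2_{M^{-1}}+O(\rho^3),
$$
which is positive for small $\rho>0$.

In case (b), $b=\Omega+x\times\Omega+O(|x|^2)$ gives $u_{\rm es}=\operatorname{diag}(l_1,l_2,m_3)\,a+O(|a|^2)$, where
$$
l_1=m_1\big(1-4n^2(m_3-m_2)\big),\qquad l_2=m_2\big(1-4n^2(m_3-m_1)\big).
$$
With the components of $a$ now taken in principal axes,
$$
720\,\Phi=n(m_3-m_1-m_2)\,a_3\Big[\frac{l_1-m_3}{m_2}a_1^2+\frac{l_2-m_3}{m_1}a_2^2\Big]+O(|a|^4).
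$$
The equations $l_1=l_2=m_3$ form a homogeneous linear system in $(m_1-m_3,\ m_2-m_3)$ with determinant $1-16n^4m_1m_2\neq0$. They would force a spherical body. So the cubic is nonzero and takes positive values.

In both cases Theorem 4.2(ii) completes the proof. ∎

## VI. Conclusions and perspectives

For a gyrostat and an admissible Hamiltonian, the uniform sampling bound sought in [1] exists exactly when the wheel momentum vanishes. For potential shaping, (16) gives the unavoidable energy increment, whose leading coefficient is also positive for generic rotating targets. Two torque values per period remove that increment.

These results limit exact energy shaping but do not prevent stabilization. A sampled PD law still stabilizes the gyrostat locally for small $\delta$, although no fixed admissible Hamiltonian is non-increasing at every step.

Three questions remain open:

- Can Hamiltonians with terms odd in $\omega$, or with a $\delta$-dependent kinetic energy, be matched exactly by smooth single-rate feedback?
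- What happens at the finitely many exceptional periods of a prolate gyrostat?
- Can torques that grow without bound as $\delta\to0$ help a triaxial gyrostat?
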